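# Nonuniversal pair correlations of the one-dimensional Riesz gas at a zero of the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-$N$ pair correlation function of a one-dimensional gas with repulsion $\propto|x|^{-s}$, $|s|<1$, has been predicted to be the same for all potentials that confine the gas to the same interval. We prove that there are counterexamples for every $s\neq0$. The particle number $N$ is odd, the potential is a polynomial, and the limiting density has one zero inside the interval. For $-1<s<0$, in the thermodynamic limit at fixed interaction strength and any fixed temperature, the variance of the center of mass exceeds the prediction by a factor of at least $N^{|s|-\epsilon}$. Here $\epsilon$ can be made arbitrarily small by raising the degree of the polynomial. For $0<s<1$, with an interaction strength $\propto N^s$, a quartic potential keeps the rescaled variance above a positive constant as the temperature goes to zero, while the prediction is proportional to the temperature.

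## I. Introduction

The Riesz gas consists of $N$ particles on a line that repel each other with the pair potential
$$u(x)=\begin{cases}\operatorname{sign}(s)\,|x|^{-s},& s\neq0,\\ -\ln|x|,& s=0.\end{cases}\tag{1.1}$$
We take $-1<s<1$. Let $J$ be the interaction strength, $\beta$ the inverse temperature, and $L$ the length of the gas. With positions measured in units of $L/2$, the Gibbs measure has the form
$$P\propto e^{-gH},\qquad H=\sum_{i<j}u(x_i-x_j)+N\sum_jV(x_j),\qquad g=\beta J(L/2)^{-s}.\tag{1.2}$$
In the thermodynamic limit $L\propto N$. A fixed $J$ then gives $g\propto N^{-s}$, while the scaling $J\propto N^s$ used in Ref. [1] keeps $g$ fixed.

By the method of functional derivatives, Beenakker [1] obtained a smoothed pair correlation function $R(x,y)$ that depends on $V$ only through the support of the density. The assumptions are $N\gg1$, $J\gtrsim1/\beta$, and a support that is a single interval. For the support $[-1,1]$ and for $X=\sum_jx_j$, which is $N$ times the center of mass, the prediction is
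$$\operatorname{Var}X=\iint R(x,y)\,xy\,dx\,dy\simeq\frac{\sigma_s}{g},\qquad \sigma_s=\frac{\sqrt\pi}{2|s|\,\Gamma(\frac{1-s}2)\,\Gamma(2+\frac s2)}.\tag{1.3}$$
(Replace $|s|$ by $1$ if $s=0$.) In the harmonic potential $V=x^2/2\sigma_s$ the center of mass decouples, and Eq. (1.3) is exact for every $N$.

The universal formula extends the Coulomb gas result of Flack, Majumdar, and Schehr [2]. It has been rederived and developed, also heuristically, by Le Doussal and Schehr [3] and by Forrester [4]. Rigorous central limit theorems with $s\ne0$ are due to Boursier on the circle [5], and to Peilen and Serfaty, for a restricted range of parameters, in a confining potential [6]. In both cases the density is strictly positive inside its support.

More is known for the log-gas, $s=0$. Universality holds for regular potentials with a single interval [7], and fails, with a dependence on the parity of $N$, for two symmetric intervals [8]. In between lies the critical case of a single interval with a zero of the density. There Bekerman, Leblé, and Serfaty [9] proved a central limit theorem for test functions that satisfy certain linear constraints, and asked what happens for the others. For the critical quartic potential at $g=2$ the center of mass is still universal, because $\operatorname{Var}X$ is a recurrence coefficient whose limit is known from Bleher and Its [10].

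Here we show that a zero of the density can destroy universality for every $s\neq0$. In Sec. II we construct, for each integer $k\ge1$, an even polynomial $V_k$ of degree $2k+2$ with the normalized equilibrium density
$$\rho_k(x)\propto x^{2k}(1-x^2)^{(1+s)/2},\qquad|x|\le1.\tag{1.4}$$
Its support is the same as in the harmonic potential. The first example is
$$V_1(x)=\frac{4+s}{24\,\sigma_s}\Bigl[(2+s)(3+s)\,x^4-6(1+s)\,x^2\Bigr]+\text{constant}.\tag{1.5}$$

**Theorem 1.** *Let $-1<s<1$, $k\ge1$, and $V=V_k$. There are $c>0$ and $N_0$, depending only on $s$ and $k$, such that*
$$\operatorname{Var}X\ge c\,N^{-2/(2k+1)}\tag{1.6}$$
*for all odd $N\ge N_0$ and all $g\ge\max\bigl(1,\,N^{-s/(2k+1)}\ln^2N\bigr)$.*

For $s<0$ this covers the thermodynamic limit at any fixed $\beta J$. The true variance divided by the prediction (1.3) is then at least a constant times $N^{|s|-2/(2k+1)}$. This diverges once $2k+1>2/|s|$.

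**Theorem 2.** *Let $0<s<1$ and $V=V_1$. There are $c>0$ and $N_0$, depending only on $s$, such that*
$$\operatorname{Var}X\ge c\tag{1.7}$$
*for all odd $N\ge N_0$ and all $g\ge1$. For these $N$, every minimizer of $H$ has $|X|\ge c$.*

So for $s>0$ the prediction fails in the scaling $J\propto N^s$, at every fixed $g>\max(1,\sigma_s/c)$.

Both bounds have the same origin. The discreteness of the particles opens a small gap at the zero of the density (Sec. III), and for odd $N$ the middle particle has to choose a side. For $s>0$ this choice shifts the center of mass by an amount of the order of the bulk interparticle spacing, or more (Sec. IV).

Throughout, $N=2n+1$ is large, $g\ge1$, and the particles are ordered as $x_{-n}<\dots<x_n$. Positive constants $c,C$ may change from line to line and depend only on $s$ and $k$.

## II. Confining potentials

Let $W_p$ be the convolution of $u$ with $y^p(1-y^2)_+^{(1+s)/2}$, for $p=0,1,2,\dots$ By Hölder's inequality $W_p$ is continuously differentiable on the real line. The known solution for harmonic confinement [11] states that
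$$W_0(x)=W_0(0)-|s|\,\Gamma(\tfrac{1-s}2)\Gamma(\tfrac{3+s}2)\,x^2,\qquad|x|\le1,\tag{2.1}$$
again with $|s|\to1$ for $s=0$. From $xu'(x)=-su(x)$ we obtain
$$W_{p+1}'=xW_p'+sW_p.\tag{2.2}$$
(For $s=0$ a constant is added on the right.) Hence $W_p$ coincides on $[-1,1]$ with a polynomial $\Pi_p$ of degree $p+2$.

The difference $\zeta_p=W_p-\Pi_p$ has $\zeta_p(1)=\zeta_p'(1)=0$, and
$$\zeta_{p+1}''=x\zeta_p''+(1+s)\zeta_p',\qquad x>1.\tag{2.3}$$
Since $u$ is convex on $(0,\infty)$, Eq. (2.1) gives $\zeta_0''\ge c$ for $x>1$. By induction the same holds for every $\zeta_p$.

We define $V_k=-\Pi_{2k}/Z_k$, where $Z_k$ is the integral of the right-hand side of Eq. (1.4). Two steps of the recursion (2.2) give Eq. (1.5). Dropping the index $k$, we have
$$\zeta\equiv u*\rho+V=0\ \text{ on }[-1,1],\qquad\zeta(x)\ge c\,(|x|-1)^2\ \text{ for }|x|>1.\tag{2.4}$$
These are the Euler–Lagrange conditions that characterize $\rho$ as the equilibrium density [12].

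## III. Gap at the zero of the density

At low temperature each particle sits near the minimum of the potential created by the others. We combine this with a mean-value identity. Arguments of this kind are known from proofs that particles are well separated [13].

### A. Mean-value identity

We need two facts from potential theory [14], valid for $|s|<1$.

(i) With a suitable normalization, the operator
$$\mathcal Af(y)\propto\mathcal P\!\int\frac{f(y)-f(z)}{|y-z|^{2-s}}\,dz$$
satisfies $u*\mathcal Af=f$ for smooth $f$ of compact support. Here $\mathcal P$ denotes the principal value. One also has $\int\mathcal Af=0$ and $|\mathcal Af(y)|\le C_f(1+|y|)^{s-2}$.

(ii) For $d>0$, Riesz's kernel
$$Q_d(t)=\frac{\cos(\pi s/2)}{\pi}\,\frac{d^{1-s}}{|t|\,(t^2-d^2)^{(1-s)/2}}\;\mathbf 1_{|t|>d}\tag{3.1}$$
is a probability density. The Green function $\psi_d=u-u*Q_d$ is nonnegative and vanishes outside $[-d,d]$. It scales as $\psi_d(t)=d^{-s}\psi_1(t/d)$, and $\psi_1-u$ is bounded on $[-1,1]$.

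For each particle $i$ consider
$$\Psi_i(y)=\sum_{j\ne i}u(y-x_j)-N(u*\rho)(y).$$
This function is lower semicontinuous and equals $-u(y)+O(|y|^{-s-1})$ at infinity, so it attains its minimum. We put $\phi_i=\Psi_i-\min\Psi_i\ge0$. Fact (ii) gives
$$(Q_d*\phi_i)(y)+\sum_{j\ne i}\psi_d(y-x_j)=\phi_i(y)+N(\psi_d*\rho)(y).\tag{3.2}$$
Every term is nonnegative, and
$$(\psi_d*\rho)(y)\le Cd^{1-s}\min\bigl[1,(|y|+d)^{2k}\bigr].\tag{3.3}$$

A zero $y_*$ of $\phi_i$ lies in $[-1,1]$. Otherwise the right-hand side of Eq. (3.2) would vanish at $y_*$ for small $d$, while the left-hand side is positive.

### B. Excess energy

Up to a constant, the energy of particle $i$ at position $y$ is $E_i(y)=\phi_i(y)+N\zeta(y)$. Its minimum is $E_i(y_*)=0$. We define the excess energy of a configuration by $K=\max_iE_i(x_i)$. It vanishes for a minimizer of $H$. At positive temperature we claim that
$$\operatorname{Prob}(K>t)\le(Ng)^Ce^{-gt/2}.\tag{3.4}$$

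First, $E_i\le1/g$ on a subinterval of $[-1,1]$ of length at least $(Ng)^{-C}$.

- For $s<0$ this follows from the Hölder bound $\phi_i(y)\le2N|y-y_*|^{|s|}$.
- For $s\ge0$, Eq. (3.2) with $y=y_*$ and $d=1/N$ gives $\psi_1(N(y_*-x_j))\le C$, so $|y_*-x_j|\ge c/N$ for all $j\ne i$. Hence $|\phi_i'|\le CN^3$ at the points of $[-1,1]$ within $c/2N$ of $y_*$.

Now label the particles at random instead of in order. The density of $x_i$, given the other positions, is proportional to $e^{-gE_i}$. Its normalization integral is at least $(Ng)^{-C}$. The region $E_i>t$ contributes at most $e^{-gt/2}\int e^{-\zeta/2}$ to that integral. A sum over $i$ proves Eq. (3.4).

### C. Size of the gap

Suppose that $|x_i|\le d$ and $K\le Nd^{2k+1-s}$. For $0<r<d$, Eqs. (3.2) and (3.3) give
$$(Q_r*\phi_i)(x_i)\le CNd^{2k+1-s}.$$
Since $Q_r(t)\ge cr^{1-s}|t|^{s-2}$ for $|t|>r$, we have $\int_0^dQ_r(t)\,dr\ge cd^{2-s}(|t|+d)^{s-2}$. Integration over $r$ therefore yields
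$$\int\phi_i(y)\,(|y|+d)^{s-2}\,dy\le CNd^{2k}.\tag{3.5}$$
By fact (i) it follows that
$$\Bigl|\sum_{j\ne i}f(x_j)-N\!\int\! f\rho\,\Bigr|=\Bigl|\int\phi_i\,\mathcal Af\,\Bigr|\le CNd^{2k}\sup_y\,(|y|+d)^{2-s}|\mathcal Af(y)|.\tag{3.6}$$
Thus one particle close to the origin forces all the others to follow the continuous density closely. If it is too close, discrete particles cannot do so.

To make this precise, let
$$\lambda=N^{-1/(2k+1)}$$
and take $d=\theta\lambda$ with $\theta<1$. For a test function $f(y/\lambda)$ the right-hand side of Eq. (3.6) is at most $C_f\theta^{2k}$.

Choose a smooth $f_1\ge0$ that equals $1$ on some interval $[-\tau,\tau]$ and has $N\int f_1(y/\lambda)\rho(y)\,dy\le1/2$. Choose a smooth nonzero $f_2\ge0$ supported in $[-\tau,\tau]$, so that $N\int f_2(y/\lambda)\rho(y)\,dy\ge c$. Both can be taken independent of $N$.

For small $\theta$, Eq. (3.6) with $f_1$ shows that no $x_j$ with $j\ne i$ lies in $[-\tau\lambda,\tau\lambda]$. This contradicts Eq. (3.6) with $f_2$. We fix such a $\theta$, depending only on $s$ and $k$, and conclude that
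$$K\le\theta^{2k+1-s}\lambda^{-s}\quad\Longrightarrow\quad|x_i|>\theta\lambda\ \text{ for all }i.\tag{3.7}$$

Under the hypothesis of Theorem 1, $G=g\lambda^{-s}$ is at least $\ln^2N$. By Eq. (3.4), the condition in Eq. (3.7) then fails with probability at most $(NG)^Ce^{-cG}$. Hence
$$\operatorname{Prob}\bigl(|x_0|>\theta\lambda\bigr)\to1\quad\text{as }N\to\infty,\tag{3.8}$$
uniformly in the allowed range of $g$.

## IV. Variance of the center of mass

### A. Proof of Theorem 1

The componentwise maximum $x\vee x'$ and minimum $x\wedge x'$ of two ordered configurations are ordered. Because $u$ is strictly convex on $(0,\infty)$,
$$H(x\vee x')+H(x\wedge x')\le H(x)+H(x'),\tag{4.1}$$
with equality only if $x\le x'$ or $x'\le x$ componentwise. No convexity of $V$ is needed.

We use the continuous FKG and Holley inequalities [15]. They concern probability densities $p,p'$ that satisfy $p(x\wedge x')\,p'(x\vee x')\ge p(x)\,p'(x')$.

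- If $p=p'$, increasing functions have a nonnegative covariance.
- In general, samples $x$ from $p$ and $x'$ from $p'$ can be coupled so that $x\le x'$.

By Eq. (4.1) and the first statement, all covariances of the ordered positions are nonnegative. Reflection symmetry gives $\langle x_0\rangle=0$, which is where we use that $N$ is odd. With Eq. (3.8) we find
$$\operatorname{Var}X\ge\operatorname{Var}x_0=\langle x_0^2\rangle\ge\tfrac12\theta^2\lambda^2.\tag{4.2}$$
This proves Theorem 1.

### B. Proof of Theorem 2

From now on $0<s<1$ and $k=1$, so $\lambda=N^{-1/3}$. We must show that the other particles follow the middle one. The deterministic part of the argument is the following statement, proved in Apps. A and B.

**Proposition.** *There are constants $a_1,c_1,C_1>0$ such that, for $N$ large and each $a\in[\theta\lambda,a_1]$, there are weights $0\le w_i\le C$, with $w_0=0$, that have the following property. Let $x,x'$ be configurations with excess energies $K,K'\le\ln^2N$, with $x_0=-a$ and $x_0'=a$, and with $\delta_j=x_j'-x_j>0$ for all $j$. Then*
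$$S\equiv\sum_i\frac{w_i}{\sqrt{\delta_i}}\bigl[\partial_iH(x')-\partial_iH(x)\bigr]\le C_1\Bigl(\sum_j\delta_j\Bigr)^{1/2}-c_1.\tag{4.3}$$

The force difference in Eq. (4.3) can be written as
$$\partial_iH(x')-\partial_iH(x)=\sum_{j\ne i}\overline{u''(y_i-y_j)}\,(\delta_i-\delta_j)+N\,\overline{V''(y_i)}\,\delta_i,\tag{4.4}$$
where the bar averages over configurations $y$ on the segment from $x$ to $x'$.

*Minimizers.* Let $x'$ minimize $H$, and let $x_j=-x'_{-j}$ be its mirror image. By Eq. (3.7) we may assume that $a=x_0'>\theta\lambda$. Equality must hold in Eq. (4.1), so $x\le x'$, as in Aubry's lemma [16]. The left-hand side of Eq. (4.4) vanishes and $\delta_0>0$, which excludes $\delta_i=0$.

If $a>a_1$, then $2X=\sum_j\delta_j\ge2a_1$. Otherwise Eq. (4.3) applies with $S=0$, and gives $2X\ge(c_1/C_1)^2$.

*Positive temperature.* Let $m(a)=-m(-a)$ be the mean of $X$ conditioned on $x_0=a$. Since $\operatorname{Var}X\ge\langle m(x_0)^2\rangle$, it suffices to show that $|m(x_0)|\ge c$ with probability at least $1/2$.

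For $a>0$, Eq. (4.1) and Holley's inequality couple the Gibbs measures conditioned on $x_0=-a$ and $x_0'=a$ so that $x\le x'$. Therefore
$$2m(a)=\Bigl\langle\sum_j\delta_j\Bigr\rangle\ge2a.\tag{4.5}$$
This settles $a>a_1$. By Eq. (3.8) we may now assume that $\theta\lambda\le a\le a_1$.

Starting from this coupling, we keep $x_0$ and $x_0'$ fixed. The other particles of both configurations evolve by
$$dx_j=-\partial_jH\,dt+\sqrt{2/g}\;dB_j,\qquad j\ne0,\tag{4.6}$$
with the same Brownian motions. This device is borrowed from random-matrix theory [17].

Each process exists for all times and preserves its conditional Gibbs measure. Indeed, a reversible diffusion does not explode if there are compactly supported functions that increase to $1$ and whose Dirichlet energies tend to zero [18]. Here $H$ has compact sublevel sets in the open set of ordered configurations, and $\langle|\nabla H|^2\rangle<\infty$. Smooth cutoff functions of $H/M$, with $M\to\infty$, therefore qualify.

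The noise cancels in the difference, so for $i\ne0$ the rate $-d\delta_i/dt$ equals the right-hand side of Eq. (4.4). Since $u''>0$ and $\delta_0=2a$, every $\delta_i$ is positive for $t>0$. The quantity $\Phi=2\sum_iw_i\sqrt{\delta_i}$ then obeys
$$d\Phi/dt=-S.\tag{4.7}$$

We also need a bound on $S$ at the rare times when $K$ or $K'$ exceeds $\ln^2N$. Equation (2.4), and Eq. (3.2) with $y=x_i$ and $d=1/N$, give
$$x_i^2\le C(1+K),\qquad|x_i-x_j|^{-s}\le K+CN^s.$$
Dropping the terms with $-\delta_j$ from Eq. (4.4), we get $S\le(N+K+K')^C$. Hence, at all times,
$$S\le C_1\Bigl(\sum_j\delta_j\Bigr)^{1/2}-c_1+Y(x)+Y(x'),\qquad Y=(N+2K)^C\,\mathbf 1_{K>\ln^2N}.\tag{4.8}$$

For $g,t\ge1$, Eq. (3.4) implies $\operatorname{Prob}(K>t)\le N^Ce^{-t/4}$. So $\langle Y\rangle\to0$ uniformly in $g$. By Markov's inequality and reflection symmetry, both conditional means of $Y$ are at most $c_1/4$, except for a set of values of $a=|x_0|$ whose probability tends to zero. For the remaining $a$, Eqs. (4.5), (4.7), and (4.8) give
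$$\langle\Phi(t)\rangle\ge t\,\Bigl[\tfrac12c_1-C_1\sqrt{2m(a)}\,\Bigr].\tag{4.9}$$
The left-hand side is at most $C\sqrt{Nm(a)}$ for all $t$. The bracket therefore cannot be positive, and $m(a)\ge c_1^2/8C_1^2$. This proves Theorem 2.

## V. Conclusion

A support consisting of a single interval does not guarantee a universal pair correlation function, even for a polynomial potential. Any theorem that establishes the formula of Ref. [1] throughout its stated regime needs a further hypothesis, such as strict positivity of the density inside the interval. For $s<0$ and fixed $\beta J$, even the order of magnitude is lost: there is no $\epsilon>0$ such that $\operatorname{Var}X=O(N^{-\epsilon})$ for all polynomial potentials with a single-interval support.

Our results are lower bounds for odd $N$. They do not address even $N$, nor $s>0$ at fixed $\beta J$, nor $s\le0$ at fixed $g$.

We do not expect the exponent in Theorem 1 to be optimal. For $s<0$, a continuum estimate suggests that a jump across the gap moves the particles at distance $z$ by about $(\lambda/|z|)^{|s|}$ local spacings. This would make the quartic potential a counterexample for all $-1<s<0$. We have proved that only for $s<-2/3$, and use higher degrees for the remaining negative $s$.

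## Appendix A: Particle positions

In both appendices $0<s<1$ and $k=1$. Let $F(r)=\int_0^r\rho$, and define the quantiles $\gamma_j$ by $NF(\gamma_j)=j$. Suppose that $K\le\ln^2N$ and $|x_0|=a\ge\theta\lambda$, with $a$ below a small constant. We show that
$$|x_j-\gamma_j|\le Ca\qquad\text{if }|\gamma_j|\le\tfrac34,\tag{A1}$$
$$x_{j+1}-x_j\ge\frac{c}{N(|\gamma_j|+a)^2}\qquad\text{if }|\gamma_j|\le\tfrac34,\tag{A2}$$
$$\sum_j\min\bigl(1,|x_j-\gamma_j|\bigr)\le CNa.\tag{A3}$$

Let $|r|\le2$ and $t=|r|+a$. The indicator of the interval between $x_0$ and $r$ lies between two smooth functions $f$ that differ on a set of length at most $4a$. We choose them with $0\le f\le1$, $|f'|\le C/a$, and support in $[-2t,2t]$. Then $|\mathcal Af|\le Ca^{s-1}$ everywhere, and $|\mathcal Af(y)|\le Ct|y|^{s-2}$ for $|y|\ge4t$.

Since $Na^{3-s}\ge cN^{s/3}\ge K$, Eq. (3.6) applies with $i=0$ and $d=a$. Its right-hand side is at most $CNa^{1+s}t^{2-s}\le CNat^2$. The smoothing, the particle $x_0$ itself, and the term $NF(x_0)$ contribute no more than that. Hence
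$$\bigl|\#\{j:x_j\le r\}-N/2-NF(r)\bigr|\le CNa\,(|r|+a)^2.\tag{A4}$$

On $[-\frac78,\frac78]$ we have $|F(r)-F(r')|\ge c|r-r'|(|r|+|r'|)^2$. For a large constant $D$, the count in Eq. (A4) is therefore above $N/2+j$ at $r=\gamma_j+Da$, and below it at $r=\gamma_j-Da$. This proves Eq. (A1).

For Eq. (A3), move any particle outside $[-2,2]$ to the nearest end point of that interval. The sum of the distances to the quantiles is then the $L^1$ distance between the two counting functions. By Eq. (A4) it is at most $CNa$.

For Eq. (A2), use Eq. (3.2) for particle $j$, with $y=x_j$ and $d=1/[N(|\gamma_j|+a)^2]\le C\lambda$. By Eqs. (3.3) and (A1) its right-hand side is at most $K+Cd^{-s}\le Cd^{-s}$. Thus $\psi_1((x_{j+1}-x_j)/d)\le C$, which requires $x_{j+1}-x_j\ge cd$.

## Appendix B: Proof of the Proposition

Equations (A1)–(A3) hold, with adjusted constants, for every configuration $y$ on the segment from $x$ to $x'$. By Eq. (4.4) it is enough to prove the bound (4.3) for each such $y$, with $S$ replaced by
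$$S_y=\sum_i\frac{w_i}{\sqrt{\delta_i}}\Bigl[\sum_{j\ne i}u''_{ij}(\delta_i-\delta_j)+NV''(y_i)\,\delta_i\Bigr],\qquad u''_{ij}=u''(y_i-y_j).\tag{B1}$$
The negative power of $\delta_i$ follows Moser's proof of the Harnack inequality [19]. It lets us bound the large terms from close pairs without any cancellation between them.

We put $b=\Lambda a$ and $a_1=1/(16\Lambda)$, where $\Lambda$ is a large number. Until $\Lambda$ is fixed in the last step, constants do not depend on it.

### 1. Choice of weights

The continuum counterpart of the bracket in Eq. (B1) is the operator
$$\mathcal Lf(z)=\mathcal P\!\int u''(z-t)\,[f(z)-f(t)]\,dt.$$
For compactly supported $f$ it equals $-(u*f)''$ wherever $f$ is smooth. Equation (2.4) thus gives
$$\mathcal L\rho=V''\quad\text{on }(-1,1).\tag{B2}$$
Scaling, and the substitution $t\to1/t$ for $|t|>1$, show that for $0<p\le s$
$$\mathcal L|z|^p=|z|^{p-1-s}\int_{-1}^1u''(1-t)\,(1-|t|^p)(1-|t|^{s-p})\,dt.\tag{B3}$$
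The integral is positive for $p<s$ and zero for $p=s$.

Let $\kappa=\min\bigl(\frac s2,\frac{1-s}4\bigr)$ and define
$$\eta_*=\Theta\circ\omega,\qquad\omega(z)=|z|^s-|z|^{s-\kappa},\qquad\Theta(t)=\frac{t_+^2}{1+t_+}.$$
The function $\eta_*$ vanishes on $[-1,1]$ and has a Lipschitz derivative, so $\mathcal L\eta_*$ is continuous. By convexity of $\Theta$,
$$\mathcal L\eta_*\le\Theta'(\omega)\,\mathcal L\omega=-c\,\Theta'(\omega)\,|z|^{-1-\kappa}.$$
Here $\Theta'(\omega)$ is positive for $|z|>1$ and tends to $1$ at infinity. Also $\mathcal L\eta_*(\pm1)<0$, because $\eta_*\ge0=\eta_*(\pm1)$. It follows that $\mathcal L\eta_*\le-c|z|^{-1-\kappa}$ for all $|z|\ge1$.

Take a smooth even cutoff $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and is positive exactly on $(-\frac12,\frac12)$. Set
$$\eta(z)=\chi(z)^2\,b^s\,\eta_*(z/b).$$
This function is positive exactly for $b<|z|<\frac12$, and almost everywhere
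$$\eta+|z\eta'|+|z^2\eta''|\le C|z|^s,\qquad|(\sqrt\eta\,)'|\le C|z|^{s/2-1}.\tag{B4}$$
The cutoff changes $\mathcal L\eta$ on $[-\frac12,\frac12]$ by an amount that is bounded uniformly in $b\le\frac1{16}$. Hence
$$\mathcal L\eta(z)\le C-\frac c{|z|}\Bigl(\frac b{|z|}\Bigr)^{\kappa},\qquad b\le|z|\le\tfrac12.\tag{B5}$$

Let $I$ be the set of labels with $b<|\gamma_i|<\frac12$. For $i\in I$ we define
$$\eta_i=\eta(\gamma_i),\qquad\ell_i=\frac1{N\rho(\gamma_i)},\qquad w_i=\eta_i\,\ell_i^{3/2},\qquad v_i=\sqrt{\delta_i/\ell_i}.$$
All other weights $w_i$ are zero.

### 2. Near pairs

Call two points $z,t$ *near* if $|z-t|\le a^{1/4}\max(|z|,|t|)^{3/4}$, and *far* otherwise. Two labels are near or far if their quantiles are. For a given $i\in I$ we abbreviate
$$z=\gamma_i,\qquad r=|z|,\qquad\varepsilon=(a/r)^{1/4}\le\Lambda^{-1/4}.$$
The points near $z$ form an interval that extends a distance $\varepsilon r\,[1+O(\varepsilon)]$ to each side. Note that $\varepsilon r\ge\Lambda^{3/4}a$.

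Consider a near pair with $\delta_i\ge\delta_j$, and put $q=\sqrt{\delta_j/\delta_i}\le1$. Its two terms in Eq. (B1) add up to
$$u''_{ij}\sqrt{\delta_i}\,(1+q)(1-q)(w_i-w_j/q)\le2u''_{ij}\sqrt{\delta_i}\,\bigl(\sqrt{w_i}-\sqrt{w_j}\,\bigr)^2,\tag{B6}$$
because $qw_i+w_j/q\ge2\sqrt{w_iw_j}$. If $i\notin I$ the left-hand side is not positive, and we discard it.

For $i\in I$, the quantiles near $z$ have spacings comparable to $\ell_i$. Equation (A2) gives $u''_{ij}\le C|\gamma_i-\gamma_j|^{-2-s}$. Equation (B4) gives $|\sqrt{w_i}-\sqrt{w_j}|\le Cr^{s/2-1}\ell_i^{3/4}|\gamma_i-\gamma_j|$. The sum of $|\gamma_i-\gamma_j|^{-s}$ over the near labels $j\ne i$ is at most $C(\varepsilon r)^{1-s}/\ell_i$. All near pairs together therefore contribute at most
$$C\sum_{i\in I}\ell_iv_i\,\varepsilon^{1-s}/r.\tag{B7}$$

### 3. Far pairs

For $i\in I$, a far label $j$ contributes $\eta_i\ell_iu''_{ij}(\ell_iv_i-\delta_j/v_i)$. We treat the term $\delta_j/v_i$ in one of three ways.

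- For $j\in I$ we use $\delta_j/v_i=\ell_jv_j^2/v_i\ge\ell_j(2v_j-v_i)$.
- For $j=0$, which is far from all of $I$, we keep $\delta_0/v_i=2a/v_i$.
- For all other $j$ we use $\delta_j/v_i\ge0$.

Since being far is a symmetric relation, we can collect the coefficient of each $v_i$. The result is
$$S_y\le\sum_{i\in I}\ell_iv_i\bigl(T_i+C\varepsilon^{1-s}/r\bigr)-2a\sum_{i\in I}\ell_i\eta_i\,u''_{i0}/v_i,\tag{B8}$$
$$T_i=\frac{\eta(z)}{\rho(z)}\Bigl[V''(y_i)+\frac1N\sum_{j\ \rm far}u''_{ij}\Bigr]+\sum_{j\in I,\ j\ \rm far}u''_{ij}\,\ell_j\,(\eta_i-2\eta_j).\tag{B9}$$

### 4. From sums to integrals

The cells $\{t:|NF(t)-j|<\frac12\}$ partition $(-1,1)$, up to their end points. Each has $\rho$-mass $1/N$ and length at most $C\lambda\le Ca$. If $t$ lies in the cell of a far label $j$, then Eq. (A1) and the ordering of the particles give
$$|u''_{ij}-u''(z-t)|\le\begin{cases}Ca\,|z-t|^{-3-s},&|\gamma_j|\le\frac34,\\ Ca+C\min(1,|y_j-\gamma_j|),&|\gamma_j|>\frac34.\end{cases}\tag{B10}$$
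Within $(-1,1)$, the union of the far cells differs from the set of far points by two intervals of length at most $Ca$. Using Eq. (A3) and $\rho(t)\le C(r^2+|t-z|^2)$, we obtain
$$\frac1N\sum_{j\ \rm far}u''_{ij}=\int_{\rm far}u''(z-t)\rho(t)\,dt+O\bigl(ar^2(\varepsilon r)^{-2-s}\bigr).\tag{B11}$$
The difference $V''(y_i)-V''(z)=O(a)$ is smaller than this error. After multiplication by $\eta(z)/\rho(z)\le Cr^{s-2}$, the error becomes
$$O\bigl(ar^s(\varepsilon r)^{-2-s}\bigr)=O(\varepsilon^{2-s}/r).$$

We replace the last sum in Eq. (B9) by the integral of $u''(z-t)[\eta(z)-2\eta(t)]$ over the far points with $b<|t|<\frac12$. There are three sources of error.

- Equation (B10) contributes $O(ar^s(\varepsilon r)^{-2-s})$.
- The finitely many cells at the boundary of the region contribute the same order.
- On cell $j$ we have $\rho(t)/\rho(\gamma_j)=1+O(a/|t|)$ and $\eta_j=\eta(t)+O(a|t|^{s-1})$. This contributes $O(ar^{s-1}(\varepsilon r)^{-1-s})$ from $|t|\ge r/2$, and $O(ar^{-2}\ln(r/a))$ from $|t|<r/2$.

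All three are $O(\varepsilon^{2-s}/r)$. Extending the integral to all far points can only increase it, since $\eta(t)=0$ on the added region.

Finally we compare with $\mathcal L$. By Taylor expansion, the near points contribute to $\mathcal Lf(z)$ at most
$$C(\varepsilon r)^{1-s}\sup_{\rm near}|f''|+C\,\varepsilon^2r\,(\varepsilon r)^{-1-s}|f'(z)|.$$
The second term accounts for the asymmetry of the near interval. This bound is $O(\varepsilon^{1-s}/r)$, both for $f=\eta$ and for $f=[\eta(z)/\rho(z)]\,\rho$.

By Eq. (B2), the first part of $T_i$ therefore equals $\eta(z)\int_{\rm far}u''(z-t)\,dt+O(\varepsilon^{1-s}/r)$. Adding the second part, we arrive at
$$T_i\le2\mathcal L\eta(z)+C\varepsilon^{1-s}/r.\tag{B12}$$

### 5. Summation

By the choice of $\kappa$, we have $\varepsilon^{1-s}\le(a/r)^\kappa=\Lambda^{-\kappa}(b/r)^\kappa$. We now fix $\Lambda$ so large that the negative term in Eq. (B5) dominates the errors in Eqs. (B8) and (B12).

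Of the negative terms that remain in Eq. (B8), we keep only those with $2b\le|\gamma_i|\le3b$. There $\eta_i\ge cb^s$ and $u''_{i0}\ge cb^{-2-s}$, so
$$S_y\le C\sum_{i\in I}\ell_iv_i-\frac cb\sum_{2b\le|\gamma_i|\le3b}\ell_i\Bigl(v_i+\frac1{\Lambda v_i}\Bigr).\tag{B13}$$

The first sum is $\sum_{i\in I}\sqrt{\ell_i\delta_i}$. Since $\sum_{i\in I}\ell_i\le C$, it is at most $C(\sum_j\delta_j)^{1/2}$. In the second sum each bracket is at least $2\Lambda^{-1/2}$, and the $\ell_i$ add up to at least $cb$. Hence $S_y\le C_1(\sum_j\delta_j)^{1/2}-c_1$, with constants that depend only on $s$. This proves the Proposition.
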